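# Separating Tree Translations by Examples Is Ackermann-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equivalence problem for deterministic macro tree transducers is shown to be Ackermann-hard, so it has no primitive recursive algorithm. This holds for total transducers that read strings and have at most two parameters. It also holds without parameters, when an erasing homomorphism is placed between two top-down transducers. Two such translations of size polynomial in $n$ can differ although they agree on every input shorter than the $n$-th Ackermann number. Finally, the number of examples needed to identify a copying tree homomorphism on a set of trees is shown to be unbounded over a fixed alphabet.

## 1 Introduction

Programs that convert XML documents are often specified and tested by pairs of an input and an output. Any such method depends on one question. If two sets of rules define different translations, how hard is it to find a document that shows the difference?

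Sakamoto, Arimura and Arikawa [15] studied identification from examples for two kinds of translation. An *extraction* renames or deletes nodes, and moves the children of a deleted node up to its parent. A *reconstruction* rewrites a tree from the top down. They observed that neither model contains the other, and they learned linear, stateless reconstructions from membership and equivalence queries [1]. Lemay, Maneth and Niehren [12] later learned deterministic top-down transducers, which have states and may copy subtrees.

Practical translations combine extraction and reconstruction, and they pass parameters. Their standard model is the *macro tree transducer* [9]. Whether equivalence of deterministic macro tree transducers is decidable is a question that goes back to Engelfriet [6]; see the survey [13].

Several special cases are understood. Equivalence is decidable in polynomial time for total top-down transducers [8]. It is decidable for macro tree transducers of linear size increase [7] and for top-down tree-to-string transducers [18]. An obstacle to extending the algebraic method of [18] was found in [3]. Undecidability has recently been proved for two higher-order formalisms [4, 20], but these results give no bound for macro tree transducers. To our knowledge, the best lower bound so far is the EXPTIME-hardness inherited from partial top-down transducers [13].

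We raise this bound beyond all primitive recursive functions.

> **Main result.** Equivalence of total deterministic macro tree transducers is Ackermann-hard. So is equivalence of translations composed of a reconstruction, an extraction and a second reconstruction.

The closest earlier work is that of Benedikt, Duff, Sharad and Worrell [2]. They proved that zeroness of polynomial automata is Ackermann-hard by simulating counter machines with resets. Their automaton multiplies its output by zero when a counter is misused. We follow this plan.

The difficulty is that trees have neither subtraction nor a zero. Our new step, Lemma 3.1, expresses the disjunction "two trees are equal or two numbers are equal" as a single equality of trees. It can be iterated any number of times with a fixed set of states.

Section 2 defines the models. Section 3 proves the main result, and obtains the same bound for recursion schemes of order two. Section 4 turns to identification and gives lower bounds on the size and on the number of examples. We do not settle whether equivalence of macro tree transducers is decidable.

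## 2 Tree Translation Models

### 2.1 Macro tree transducers

For a ranked alphabet $\Delta$, let $\mathcal T(\Delta,Y_k)$ be the set of trees over $\Delta$ whose leaves may also be the *parameters* $y_1,\dots,y_k$. For such a tree $t$, we write $t[u_1,\dots,u_k]$ for the result of replacing every $y_i$ by $u_i$.

**Definition 2.1** A *macro tree transducer* (MTT) $M$ has an input alphabet $\Sigma$, an output alphabet $\Delta$, and finitely many states. Each state has a fixed number of parameters, and the initial state has none. For each state $P$ with $k$ parameters and each $\sigma\in\Sigma$ of arity $m$, there is exactly one rule
$$P(\sigma(x_1,\dots,x_m),y_1,\dots,y_k)\to r .$$
The tree $r$ is built from $y_1,\dots,y_k$, symbols of $\Delta$, and *calls* $P'(x_i,r_1,\dots,r_{k'})$. Here $P'$ is a state with $k'$ parameters, and $r_1,\dots,r_{k'}$ are built in the same way.

The tree $P\langle s\rangle\in\mathcal T(\Delta,Y_k)$ is defined by induction on the input $s=\sigma(s_1,\dots,s_m)$. It is obtained from $r$ by replacing each call $P'(x_i,r_1,\dots,r_{k'})$, innermost first, by $P'\langle s_i\rangle[r_1,\dots,r_{k'}]$. The output of $M$ is $M(s)=P_0\langle s\rangle$, where $P_0$ is the initial state.

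Thus all our transducers are total and deterministic. The *size* of $M$ is the total size of its rules. A *top-down transducer* is an MTT without parameters. It is our model of reconstruction. Unlike the systems learned in [15], it has states and may copy.

An input $s$ *separates* $M$ and $N$ if $M(s)\ne N(s)$. If no input separates them, they are *equivalent*.

We identify a string $\sigma_1\cdots\sigma_m$ with the tree $\sigma_1(\cdots\sigma_m(\varepsilon)\cdots)$. For string inputs, a left-hand side is written $P(\sigma x,\dots)$ or $P(\varepsilon,\dots)$.

### 2.2 Erasing homomorphisms

We need only the deleting operation of [15]. For a set $D$ of labels, the *erasing homomorphism* $E$ maps a tree to a sequence of trees by
$$E(\sigma(t_1,\dots,t_m))=\begin{cases}E(t_1)\cdots E(t_m)&\text{if }\sigma\in D,\\ \sigma(E(t_1)\cdots E(t_m))&\text{otherwise.}\end{cases}$$
If $D$ contains every label of positive arity, then $E(t)$ is a string of leaf labels.

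**Definition 2.2** A *three-stage translation* is a triple $(T,E,Z)$. Here $T$ is a top-down transducer, $E$ deletes all output labels of $T$ of positive arity and possibly some others, and $Z$ is a top-down transducer on strings. The triple maps $s$ to $Z(E(T(s)))$.

Without the last stage, equivalence is decidable by [18].

### 2.3 Counter machines with resets

**Definition 2.3** A *reset machine* $\mathcal A$ has a finite set $Q$ of control states, initial and final states $q_0,q_f\in Q$, counters $1,\dots,d$, and a nonempty finite set $\Theta$ of transitions $(p,\mathit{op},q)$. The operation $\mathit{op}$ is $\mathrm{skip}$, or one of $\mathrm{inc}_c$, $\mathrm{dec}_c$, $\mathrm{reset}_c$ for a counter $c$. The last three add one to the counter, subtract one from it, and set it to zero.

We write runs as strings over $\Theta$ with the **latest transition first**.

- The empty string is a run ending in $q_0$, with all counters zero.
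- Let $\theta=(p,\mathit{op},q)$. Then $\theta w$ is a run iff $w$ is a run ending in $p$ and, in case $\mathit{op}=\mathrm{dec}_c$, counter $c$ is positive after $w$. This run ends in $q$, and its counter values are obtained by applying $\mathit{op}$.

A run is *accepting* if it ends in $q_f$.

A problem is *Ackermann-hard* if it is hard for the class $\mathbf F_\omega$ of [16] under primitive recursive many-one reductions. Such a problem has no algorithm with primitive recursive running time. Our proofs use one external result.

**Theorem 2.1 (Schnoebelen [17]; see also [16])** *Deciding whether a reset machine has an accepting run is Ackermann-hard.*

This is usually stated for coverability. Initial and target counter values are removed by adding increments at the beginning and decrements at the end.

## 3 Deciding Equivalence of Translations

From now on, $\Delta$ consists of a binary symbol $g$ and a leaf $e$. We write lists as
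$$\mathrm{list}(u_1,\dots,u_m)=g(u_1,g(u_2,\dots,g(u_m,e)\dots)).$$
Two lists are equal iff they have the same length and the same entries. Define
$$L_1=g(y_1,y_2),\qquad L_{i+1}=g(y_1,L_i).$$
Thus $L_i$ puts $i$ copies of $y_1$ in front of the list $y_2$. For trees $u,v$ and integers $i,j\ge1$, put
$$S_{i,j}(u,v)=L_i\big[u,\ g(v,L_j[u,e])\big]=\mathrm{list}(\underbrace{u,\dots,u}_{i},\,v,\,\underbrace{u,\dots,u}_{j}).$$

**Lemma 3.1** *$S_{i,j}(u,v)=S_{j,i}(u,v)$ iff $u=v$ or $i=j$.*

Proof: Both lists have length $i+j+1$. If $u=v$ or $i=j$, they coincide. If $i\ne j$, then entry $i+1$ is $v$ in the first list and $u$ in the second, so equality forces $u=v$. □

The tree $L_i$ does not depend on $u$ or $v$. A single state that computes $L_i$ can therefore be reused at every level of a nested application of the lemma.

### 3.1 Transducers with two parameters

Fix a reset machine $\mathcal A$. We construct rules that read strings over $\Theta$.

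For each counter $c$, there are states $I_c$ and $J_c$ with two parameters. The rules for $I_c$ are
$$I_c(\varepsilon,y_1,y_2)\to g(y_1,y_2),$$
$$I_c(\theta x,y_1,y_2)\to\begin{cases}g(y_1,y_2)&\text{if }\theta\text{ performs }\mathrm{reset}_c,\\ g(y_1,I_c(x,y_1,y_2))&\text{if }\theta\text{ performs }\mathrm{inc}_c,\\ I_c(x,y_1,y_2)&\text{otherwise.}\end{cases}$$
The rules for $J_c$ are the same, with $J_c$ in place of $I_c$ and $\mathrm{dec}_c$ in place of $\mathrm{inc}_c$.

For $w\in\Theta^*$, consider the longest prefix of $w$ that contains no $\mathrm{reset}_c$. Let $i_c(w)$ be one plus the number of operations $\mathrm{inc}_c$ in this prefix. Let $j_c(w)$ be one plus the number of operations $\mathrm{dec}_c$ in it.

**Lemma 3.2** *For every $w\in\Theta^*$, we have $I_c\langle w\rangle=L_{i_c(w)}$ and $J_c\langle w\rangle=L_{j_c(w)}$. If $w$ is a run, then counter $c$ holds $i_c(w)-j_c(w)$ after $w$.*

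Proof: Use induction on $w$. For the empty string and after $\mathrm{reset}_c$, both trees are $L_1$, both numbers are $1$, and the counter is zero.

The operation $\mathrm{inc}_c$ turns the first tree from $L_i$ into $L_{i+1}$, and raises $i_c$ and the counter by one. The operation $\mathrm{dec}_c$ turns the second tree from $L_j$ into $L_{j+1}$, raises $j_c$ by one, and lowers the counter by one. Other operations change none of these. □

For each $q\in Q$, there are states $U_q$ and $V_q$ without parameters. Their rules are as follows, where $\theta=(p,\mathit{op},q')$.

1. $U_q(\varepsilon)\to e$. Further, $V_q(\varepsilon)\to g(e,e)$ if $q=q_0$, and $V_q(\varepsilon)\to e$ otherwise.
2. If $q'\ne q$, then $U_q(\theta x)\to e$ and $V_q(\theta x)\to e$.
3. If $q'=q$ and $\mathit{op}$ is not a decrement, then $U_q(\theta x)\to U_p(x)$ and $V_q(\theta x)\to V_p(x)$.
4. If $q'=q$ and $\mathit{op}=\mathrm{dec}_c$, then
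$$U_q(\theta x)\to I_c\Big(x,\ U_p(x),\ g\big(V_p(x),\,J_c(x,U_p(x),e)\big)\Big),$$
$$V_q(\theta x)\to J_c\Big(x,\ U_p(x),\ g\big(V_p(x),\,I_c(x,U_p(x),e)\big)\Big).$$

Let $M_{\mathcal A}$ and $N_{\mathcal A}$ be the MTTs with these rules and with initial states $U_{q_f}$ and $V_{q_f}$, respectively. Each has $2(d+|Q|)(|\Theta|+1)$ rules of bounded size.

**Lemma 3.3** *For all $w\in\Theta^*$ and $q\in Q$, we have $U_q\langle w\rangle\ne V_q\langle w\rangle$ iff $w$ is a run ending in $q$. Hence the inputs that separate $M_{\mathcal A}$ and $N_{\mathcal A}$ are exactly the accepting runs of $\mathcal A$.*

Proof: Use induction on the string. For the empty string, the claim is rule 1. Consider $\theta w$ with $\theta=(p,\mathit{op},q')$, and put $u=U_p\langle w\rangle$ and $v=V_p\langle w\rangle$. By induction, $u\ne v$ iff $w$ is a run ending in $p$.

In case 2, both outputs are $e$, and $\theta w$ is not a run ending in $q$.

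In case 3, the outputs are $u$ and $v$. Also, $\theta w$ is a run ending in $q$ iff $w$ is a run ending in $p$.

In case 4, put $i=i_c(w)$ and $j=j_c(w)$. By Lemma 3.2,
$$U_q\langle\theta w\rangle=S_{i,j}(u,v),\qquad V_q\langle\theta w\rangle=S_{j,i}(u,v).\tag{1}$$
By Lemma 3.1, these differ iff $u\ne v$ and $i\ne j$. The first condition says that $w$ is a run ending in $p$. Given this, $i-j$ is the value of counter $c$, which is nonnegative. So the second condition says that the counter is positive. Together they say that $\theta w$ is a run ending in $q$. □

**Theorem 3.1** *Equivalence of total deterministic MTTs is Ackermann-hard. This remains true under all of the following restrictions together.*

- *The inputs are strings over two letters, and the outputs are trees over $\{g,e\}$.*
- *Every state has either no parameter or two.*
- *In each rule of a state with parameters, the right-hand side contains $y_1$ once or twice and $y_2$ exactly once.*
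- *The two transducers differ only in their initial states.*

Proof: The transducers $M_{\mathcal A}$ and $N_{\mathcal A}$ are computed from $\mathcal A$ in polynomial time. By Lemma 3.3, they are equivalent iff $\mathcal A$ has no accepting run. Since $\mathbf F_\omega$ is closed under complement, Theorem 2.1 gives the hardness. All restrictions except the number of input letters already hold.

To reduce this number, let $\Theta=\{\theta_0,\dots,\theta_m\}$. Replace each state $P$ by states $P^0,\dots,P^m$ with the same parameters $\bar y$, and put
$$P^k(0x,\bar y)\to P^{\min(k+1,m)}(x,\bar y).$$
The right-hand side for $P^k(1x,\bar y)$ is that for $P(\theta_kx,\bar y)$, with superscript $0$ on every called state. The right-hand side for $P^k(\varepsilon,\bar y)$ is that for $P(\varepsilon,\bar y)$. The initial states also receive superscript $0$.

Decode a binary string $z$ by replacing each maximal block $0^k1$ by $\theta_{\min(k,m)}$ and dropping the final zeros. Call the result $\delta(z)$. By induction on the number of blocks, $P^0\langle z\rangle=P\langle\delta(z)\rangle$. Since $\delta$ maps onto $\Theta^*$, the new transducers are equivalent iff the old ones are. The other restrictions are preserved. □

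### 3.2 Extraction between two reconstructions

We next show that a single extraction can do the work of the parameters.

The first stage $T_{\mathcal A}$ has the output leaves $\mathtt a,\mathtt b,\mathtt s,\mathtt t,\circ$ and a binary symbol $\bullet$, which we write infix and associate to the right. The second stage $E$ deletes $\bullet$ and $\circ$.

The states of $T_{\mathcal A}$ are $I'_c$, $J'_c$ and $R_q$, and the initial state is $R_{q_f}$. We put $I'_c(\varepsilon)\to\mathtt a$ and
$$I'_c(\theta x)\to\begin{cases}\mathtt a&\text{if }\theta\text{ performs }\mathrm{reset}_c,\\ \mathtt a\bullet I'_c(x)&\text{if }\theta\text{ performs }\mathrm{inc}_c,\\ I'_c(x)&\text{otherwise.}\end{cases}$$
The state $J'_c$ is defined likewise with $\mathrm{dec}_c$. As in Lemma 3.2,
$$E(I'_c\langle w\rangle)=\mathtt a^{i_c(w)},\qquad E(J'_c\langle w\rangle)=\mathtt a^{j_c(w)}.$$

The rules for $R_q$ follow the same four cases as before, with $\theta=(p,\mathit{op},q')$.

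1. $R_q(\varepsilon)\to\mathtt t$ if $q=q_0$, and $R_q(\varepsilon)\to\circ$ otherwise.
2. If $q'\ne q$, then $R_q(\theta x)\to\circ$.
3. If $q'=q$ and $\mathit{op}$ is not a decrement, then $R_q(\theta x)\to R_p(x)$.
4. If $q'=q$ and $\mathit{op}=\mathrm{dec}_c$, then
$$R_q(\theta x)\to I'_c(x)\bullet\mathtt b\bullet J'_c(x)\bullet\mathtt b\bullet I'_c(x)\bullet\mathtt s\bullet R_p(x).$$

The last stage does not depend on $\mathcal A$. It has five states $F,G,H,\bar F,\bar G$ and the following rules, where $\sigma\in\{\mathtt a,\mathtt b\}$:
$$\begin{aligned}
F(\mathtt ax)&\to g(\bar F(x),F(x)), & F(\mathtt bx)&\to g(\bar G(x),H(x)),\\
H(\mathtt ax)&\to g(\bar F(x),H(x)), & G(\mathtt tx)&\to g(e,e),\\
G(\mathtt ax)&\to G(x), & G(\mathtt bx)&\to F(x),\\
\bar F(\sigma x)&\to\bar F(x), & \bar F(\mathtt sx)&\to F(x),\\
\bar G(\sigma x)&\to\bar G(x), & \bar G(\mathtt sx)&\to G(x).
\end{aligned}$$
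Every rule not listed has right-hand side $e$. Let $Z_F$ and $Z_G$ be this transducer with initial state $F$ and $G$, respectively.

**Lemma 3.4** *The triples $(T_{\mathcal A},E,Z_F)$ and $(T_{\mathcal A},E,Z_G)$ define the same translations as $M_{\mathcal A}$ and $N_{\mathcal A}$, respectively.*

Proof: Let $z$ be any string, and put $u=F\langle z\rangle$ and $v=G\langle z\rangle$. For every $\alpha\in\{\mathtt a,\mathtt b\}^*$, we have $\bar F\langle\alpha\mathtt sz\rangle=u$ and $\bar G\langle\alpha\mathtt sz\rangle=v$.

Let $\beta\in\{\mathtt a,\mathtt b\}^*$ be empty or begin with $\mathtt b$. Then $H\langle\mathtt a^j\beta\mathtt sz\rangle$ is the list of $j$ copies of $u$. Consequently,
$$F\langle\mathtt a^i\mathtt b\,\mathtt a^j\beta\,\mathtt sz\rangle=S_{i,j}(u,v).$$
For $z'=\mathtt a^i\mathtt b\,\mathtt a^j\mathtt b\,\mathtt a^i\mathtt sz$, this gives
$$F\langle z'\rangle=S_{i,j}(u,v),\qquad G\langle z'\rangle=F\langle\mathtt a^j\mathtt b\,\mathtt a^i\mathtt sz\rangle=S_{j,i}(u,v).\tag{2}$$

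Now put $z_q(w)=E(R_q\langle w\rangle)$. We show by induction on $w$ that
$$F\langle z_q(w)\rangle=U_q\langle w\rangle,\qquad G\langle z_q(w)\rangle=V_q\langle w\rangle.$$
Cases 1 and 2 follow from $F\langle\varepsilon\rangle=G\langle\varepsilon\rangle=F\langle\mathtt t\rangle=e$ and $G\langle\mathtt t\rangle=g(e,e)$. Case 3 is the induction hypothesis. In case 4, $z_q(\theta w)$ is the string $z'$ for $z=z_p(w)$, $i=i_c(w)$ and $j=j_c(w)$. So (2) agrees with (1). Taking $q=q_f$ proves the lemma. □

**Theorem 3.2** *Equivalence of three-stage translations is Ackermann-hard. This holds even if the two translations share their first stage, the second stage is the fixed homomorphism $E$, and the last stages are the fixed transducers $Z_F$ and $Z_G$.*

Proof: The transducer $T_{\mathcal A}$ is computed in polynomial time. Apply Lemmas 3.3 and 3.4 and Theorem 2.1. □

### 3.3 Recursion schemes

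A *recursion scheme* is a finite system of simply typed recursive equations that unfolds to a possibly infinite tree. In a scheme of order two, arguments are trees or functions on trees. At order one, equality of the generated trees reduces to equivalence of deterministic pushdown automata, which is primitive recursive [19]. At order four it is undecidable [20].

**Theorem 3.3** *Equality of the trees generated by two recursion schemes of order two is Ackermann-hard.*

Proof: Take the equations
$$\mathit{One}\ y_1\,y_2=g(y_1,y_2),\qquad \mathit{Succ}\ f\,y_1\,y_2=g(y_1,f\,y_1\,y_2).$$
For each $p\in Q$, with outgoing transitions $\theta_1,\dots,\theta_m$, add
$$X_p\ f_1\,f'_1\cdots f_d\,f'_d\ u\ v=\mathrm{list}(o_p,r_{\theta_1},\dots,r_{\theta_m}).$$
Here $o_p=e$ for $p\ne q_f$. The entry $o_{q_f}$ is $u$ in the first scheme and $v$ in the second. For $\theta=(p,\mathit{op},q)$, the term $r_\theta$ applies $X_q$ to the same arguments, with the following simultaneous changes.

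- For $\mathrm{inc}_c$, replace $f_c$ by $\mathit{Succ}\ f_c$.
- For $\mathrm{reset}_c$, replace $f_c$ and $f'_c$ by $\mathit{One}$.
- For $\mathrm{dec}_c$, replace $f'_c$ by $\mathit{Succ}\ f'_c$, replace $u$ by $f_c\,u\,g(v,f'_c\,u\,e)$, and replace $v$ by $f'_c\,u\,g(v,f_c\,u\,e)$.

Both schemes start with $X_{q_0}\ \mathit{One}\cdots\mathit{One}\ e\ g(e,e)$.

The two unfoldings contain, at the same position, one call of $X_p$ for each path $w$ from $q_0$ to $p$ in the control graph of $\mathcal A$. By induction on $w$ and (1), the arguments of this call evaluate to $L_{i_c(w)}$, $L_{j_c(w)}$, $U_p\langle w\rangle$ and $V_p\langle w\rangle$. The generated trees can differ only in the entries $o_{q_f}$. By Lemma 3.3, they differ iff $\mathcal A$ has an accepting run. □

## 4 Identifying Translations from Examples

By Theorem 3.1, a teacher cannot answer equivalence queries for MTTs in primitive recursive time. Nor can a canonical form, such as the one on which the learner of [12] is based, be computed for MTTs in such time. The bounds in this section concern the examples themselves, and hold regardless of computing power.

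### 4.1 The size of examples

The Ackermann functions are
$$A_0(m)=m+1,\qquad A_{k+1}(m)=A_k^{\,m+1}(1),$$
where the exponent denotes iteration. Each $A_k$ is increasing and satisfies $A_k(m)>m$. The next lemma uses the backward computation of [17]. We include a proof to obtain an explicit bound.

**Lemma 4.1** *For every $n\ge1$, there is a reset machine $\mathcal A_n$ with $n+2$ counters and $O(n^2)$ states and transitions that has an accepting run, but none of length less than $A_n(n)$.*

Proof: The counters are $z,c_0,\dots,c_n$. The machine works in three phases.

In the first phase, it increments $z$ some number $N$ of times. In the second phase, it performs any sequence of the following blocks.

- $(B)$: Decrement $z$ and increment $c_0$.
- $(B_k)$, for $0\le k<n$: Decrement $z$, reset $z$, and decrement $c_k$. Then, any number of times, decrement $c_k$ and increment $z$. Finally, reset $c_0,\dots,c_k$ and increment $c_{k+1}$.

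In the third phase, it decrements $c_n$ once, decrements $z$ $n$ times, and accepts.

*Every accepting run is long.* Consider
$$\Phi=A_n^{c_n}\circ\cdots\circ A_0^{c_0}(z).$$
After the first phase, $\Phi=N$. Block $(B)$ preserves $\Phi$, because $A_0^{c_0}(z)=z+c_0$.

Suppose that $(B_k)$ is completed with $m$ repetitions of its loop. Then $z\ge1$ and $c_k\ge m+1$ before the block. Let $\Psi=A_n^{c_n}\circ\cdots\circ A_{k+1}^{c_{k+1}}$, with the counter values before the block. The old value of $\Phi$ is $\Psi(A_k^{c_k}(y))$ for some $y\ge z\ge1$. The new value is
$$\Psi(A_{k+1}(m))=\Psi(A_k^{m+1}(1))\le\Psi(A_k^{c_k}(y)).$$
Hence no block increases $\Phi$.

The third phase can be completed only if it starts with $c_n\ge1$ and $z\ge n$. Then $\Phi\ge A_n(n)$, and so $N\ge A_n(n)$.

*An accepting run exists.* We prove the following claim by induction on $k\le n$. If $z=A_k(m)$ and $c_0=\dots=c_{k-1}=0$, then some sequence of blocks sets $z$ to $m$, raises $c_k$ by one, and leaves every other counter with its previous value.

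For $k=0$, use $(B)$. For $k+1$, we start with $z=A_k^{m+1}(1)$ and $c_0=\dots=c_k=0$. Applying the claim for $k$ exactly $m+1$ times gives $z=1$ and $c_k=m+1$. Block $(B_k)$ with $m$ repetitions then completes the step.

Choose $N=A_n(n)$ and apply the claim with $k=m=n$. The third phase then succeeds. □

**Theorem 4.1** *For every $n\ge1$, there are inequivalent MTTs $M_n$ and $N_n$, of size polynomial in $n$, that agree on all input strings of length less than $A_n(n)$. The same holds for three-stage translations.*

Proof: Apply Lemmas 3.3 and 3.4 to $\mathcal A_n$. □

A *sample* of $M$ is a finite set of pairs $(s,M(s))$, and a *learner* is any map from samples to transducers. A sample $C$ of $M$ is *characteristic* if the learner returns a transducer equivalent to $M$ on every sample of $M$ that contains $C$ [10].

**Corollary 4.1** *Fix any learner, and let $C$ and $C'$ be characteristic samples of $M_n$ and $N_n$. Then $C\cup C'$ contains an input of length at least $A_n(n)$.*

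Proof: Otherwise $C\cup C'$ is a sample of both transducers. The learner's answer on it would be equivalent to both, although they are inequivalent. □

### 4.2 The number of examples

We finally consider rules without states. A *tree homomorphism* $h$ assigns a tree $h(\sigma)\in\mathcal T(\Delta,Y_k)$ to each symbol $\sigma$ of arity $k$, and
$$h(\sigma(s_1,\dots,s_k))=h(\sigma)[h(s_1),\dots,h(s_k)].$$
It *satisfies* an equation $u=v$ if $h(u)=h(v)$. A system of equations is *independent* if each equation is violated by some homomorphism that satisfies all the others.

For strings, it is a long-standing question whether the size of an independent system is bounded in terms of the number of symbols [5, 11]. It is bounded for three symbols [14]. For free groups it is unbounded, because commutators express disjunctions (see [11]). For trees, Lemma 3.1 takes the place of the commutator.

**Theorem 4.2** *Let $\Sigma=\{e,g,\ell\}$, where $\ell$ is binary. For every $K$, there are trees $u_r,v_r$ over $\Sigma$ for $1\le r\le K$, and homomorphisms $h_1,\dots,h_{K+1}$, such that*
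$$h_t(u_r)=h_t(v_r)\iff t\ne r.$$
*Hence there are arbitrarily large independent systems over three symbols.*

Proof: Let $h_t(e)=e$, $h_t(g)=g(y_1,y_2)$ and $h_t(\ell)=L_t$.

Fix $r$ and start with the pair $(u,v)=(e,g(e,e))$. For each $j\in\{1,\dots,K+1\}\setminus\{r\}$ in turn, replace $(u,v)$ by
$$u'=\ell\big(u,\ g(v,L_j[u,e])\big),\qquad v'=L_j\big[u,\ g(v,\ell(u,e))\big].$$
Let $(u_r,v_r)$ be the final pair.

At each step,
$$h_t(u')=S_{t,j}(h_t(u),h_t(v)),\qquad h_t(v')=S_{j,t}(h_t(u),h_t(v)).$$
By Lemma 3.1, $h_t$ satisfies $u'=v'$ iff it satisfies $u=v$ or $t=j$. No $h_t$ satisfies the initial equation. Therefore $h_t$ satisfies the final one iff $t$ is one of the values $j$ used, that is, iff $t\ne r$. □

The same phenomenon occurs for ordinary input-output examples of a single target.

**Theorem 4.3** *There is an alphabet of five symbols with the following property. For every $K$, there are trees $w_1,\dots,w_K$ and homomorphisms $h_*,h_1,\dots,h_K$ such that*
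$$h_t(w_r)=h_*(w_r)\iff t\ne r.$$
*Thus no $K-1$ of the examples $(w_r,h_*(w_r))$ determine the remaining one.*

Proof: Add a unary symbol $\mathit{pre}$ and a leaf $\mathit{suf}$ to the alphabet of Theorem 4.2. Let $b=\mathrm{list}(u_1,\dots,u_K)$, and let $b_r$ be this list with $v_r$ in place of its $r$-th entry. For $1\le t\le K+1$, put $B_t=h_t(b)$. Then $h_t(b_r)=B_t$ iff $t\ne r$.

Ext{}end each $h_t$ by
$$h_t(\mathit{pre})=g(B_1,\dots,g(B_{t-1},y_1)\dots),\qquad h_t(\mathit{suf})=\mathrm{list}(B_{t+1},\dots,B_{K+1}),$$
where $h_1(\mathit{pre})=y_1$ and the empty list is $e$. Let $w_r=\mathit{pre}(g(b_r,\mathit{suf}))$. Then
$$h_t(w_r)=\mathrm{list}(B_1,\dots,B_{t-1},\,h_t(b_r),\,B_{t+1},\dots,B_{K+1}).$$
This equals $\mathrm{list}(B_1,\dots,B_{K+1})$ iff $t\ne r$. Take $h_*=h_{K+1}$. □

## 5 Conclusion

Equivalence of total top-down transducers is decidable in polynomial time. We have shown that it becomes Ackermann-hard when two parameters are allowed, or when one extraction is placed between two such transducers. In both cases, the size of the examples needed for identification has no primitive recursive bound in the size of the rules. Copying also makes the number of necessary examples unbounded over a fixed alphabet.

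These are lower bounds only. They leave open whether equivalence of macro tree transducers is decidable, and whether the hardness persists with a single parameter.
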